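\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\Lz}{\mathcal{L}_0}
\newcommand{\SG}{\mathbf{S}_\Gamma}
\newcommand{\ext}[1]{\lVert #1\rVert}
\newcommand{\cl}[1]{\overline{#1}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\CB}{\mathsf{C}}
\newcommand{\PNEXP}{\ensuremath{\mathrm{P}^{\mathrm{NEXP}}}}

\begin{document}
\title{Model Checking Multi-Agent Only Believing\\ with Unrestricted Vocabularies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Only Believing with Unrestricted Vocabularies}
\institute{}
\maketitle

\begin{abstract}
Model checking multi-agent only believing over belief bases is known to be
PSPACE-complete when every agent draws its explicit beliefs from a finite
vocabulary. For the same semantics, in which agents are not introspective, we
determine the complexity when each vocabulary is either finite or the whole
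language of explicit belief. If, for agents of the second kind, the ``at most''
modality occurs only as part of only believing, the problem is still
PSPACE-complete. Without this condition it is \PNEXP-complete. Private belief
expansion changes neither result. With common belief, the two problems become
EXPTIME-complete and 2EXPTIME-complete, respectively.
\end{abstract}

\section{Introduction}

In the belief base semantics of Lorini \cite{L18,L20}, a state lists the formulas
that each agent explicitly believes, and accessibility relations are derived from
these lists. The set of all states is then a universal model, in which nothing is
assumed beyond what the actual state says \cite{L19}. Levesque's notion of only
believing \cite{Lev} calls for a model of this kind, because it refers to all the
situations that an agent rules out. Other multi-agent semantics for the notion are
due to Halpern \& Lakemeyer \cite{HL}, Belle \& Lakemeyer \cite{BL} and Aucher \&
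Belle \cite{AB}. Cramer et al.\ \cite{CPB} give one that accommodates common
knowledge.

De Lima, Lorini \& Schwarzentruber \cite{dLLS} proved that model checking
multi-agent only believing over belief bases is PSPACE-complete, with or without
private belief expansion. They assume that each agent builds its base from a
\emph{finite} vocabulary given in the input, as does the later work on cognitive
attitudes \cite{dLLPS}. This excludes the model of all states, although one of
their examples is evaluated in it. For that model, Lorini \cite{L19} gives a PSPACE
lower bound. Lorini \& Rapion \cite{LR} study model checking over belief bases for
distributed and common belief. We know of no published upper bound for only
believing in the model of all states.

In this paper, each agent is either \emph{bounded}, with a finite vocabulary, or
\emph{free}, with no restriction on its base. We call an instance \emph{guarded} if
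the ``at most'' modality is used on its own only for bounded agents. Believing at
least and only believing remain available for all agents, with arbitrary nesting.
Every instance considered in \cite{dLLS} is guarded. We make three contributions:
\begin{itemize}
\item Model checking guarded instances is PSPACE-complete, also with private
belief expansion. Thus the bound of \cite{dLLS} extends to only believing in the
model of all states.
\item Model checking arbitrary instances is \PNEXP-complete, again with or without
private belief expansion. Here \PNEXP{} is polynomial time with an oracle for
nondeterministic exponential time.
\item With common belief added, the problem is EXPTIME-complete for guarded
instances and 2EXPTIME-complete for arbitrary ones.
\end{itemize}
The PSPACE and EXPTIME lower bounds are inherited from known results. The new
results are the four upper bounds and the other two lower bounds.

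The proofs rest on a description of the topological closure of a definable set of
states. The relevance of limits to only knowing was observed by Halpern \&
Lakemeyer \cite{HL} for the canonical model. Closure behaves much like the
existential quantifier of refinement modal logic \cite{RML}. Our PSPACE bound
parallels that of Achilleos \& Lampis \cite{AL} for the existential fragment of that
logic, and our lower bounds borrow from Bozzelli et al.\ \cite{BDP} the idea of
comparing nodes of a large tree by pruning it. We also use Hemachandra's census
technique \cite{Hem} and Pratt's elimination method \cite{Pratt}.

\paragraph{Outline.}
Section~\ref{sec:lang} fixes the framework, and Section~\ref{sec:ex} shows how free
agents differ from bounded ones. Section~\ref{sec:mc} settles model checking for the
static language. Section~\ref{sec:dyn} adds belief expansion and
Section~\ref{sec:cb} adds common belief. Section~\ref{sec:concl} lists open
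questions.

\section{Language and semantics}\label{sec:lang}

We work in the framework of \cite{dLLS}.

\subsection{Semantics}

Let $\mathit{Atm}$ be a countably infinite set of atoms and
$\mathit{Agt}=\{1,\dots,n\}$ a set of agents. The language $\Lz$ of explicit belief
is generated by
\[ \alpha ::= p \mid \neg\alpha \mid \alpha\wedge\alpha \mid \triangle_i\alpha
\qquad (p\in\mathit{Atm},\ i\in\mathit{Agt}). \]

\begin{definition}[State]
A state $S=((B_i)_{i\in\mathit{Agt}},V)$ consists of bases $B_i\subseteq\Lz$ and a
valuation $V\subseteq\mathit{Atm}$. We put $S\models p$ iff $p\in V$, and
$S\models\triangle_i\alpha$ iff $\alpha\in B_i$. Boolean connectives are classical.
A state is finite if all its components are. In the state $S_\emptyset$ they are
all empty.
\end{definition}

\begin{definition}[Universal model]
A vocabulary profile is a tuple $\Gamma=(\Gamma_i)_{i\in\mathit{Agt}}$ of subsets of
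$\Lz$. The context $\SG$ consists of the states with $B_i\subseteq\Gamma_i$ for all
$i$. Agent $i$'s alternatives at a state $S=((B_i)_i,V)$ form the set
\[ K_i(S)=\{S'\in\SG : S'\models\alpha\text{ for all }\alpha\in B_i\}. \]
Agent $i$ is bounded if $\Gamma_i$ is finite, and free if $\Gamma_i=\Lz$.
\end{definition}

Throughout the paper, every agent is bounded or free. When all agents are free,
$\SG$ is the set of all states.

\subsection{Language}

The language $\mathcal{L}$ is generated by
\[ \varphi ::= \alpha \mid \neg\varphi \mid \varphi\wedge\varphi \mid \Box_i\varphi
\mid \Box_i^{\complement}\varphi \mid \Box_i^o\varphi \qquad (\alpha\in\Lz). \]
We write $\Diamond_i\varphi$ for $\neg\Box_i\neg\varphi$ and $\M_i\varphi$ for
$\Box_i^{\complement}\neg\varphi$. The formulas $\Box_i\varphi$, $\M_i\varphi$ and
$\Box_i^o\varphi$ say that $i$ believes \emph{at least}, \emph{at most} and
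\emph{only} that $\varphi$.

The context will always be $\SG$, so we write $S\models\varphi$ for
$(S,\SG)\models\varphi$. We put $\ext{\varphi}=\{S\in\SG:S\models\varphi\}$. For a set
$L$ of formulas, $\ext{L}$ is the set of states in $\SG$ that satisfy all of them.

\begin{definition}[Satisfaction relation]
For every state $S$:
\begin{align*}
S\models\Box_i\varphi &\iff K_i(S)\subseteq\ext{\varphi},\\
S\models\Box_i^{\complement}\varphi &\iff \SG\setminus K_i(S)\subseteq\ext{\varphi},\\
S\models\Box_i^o\varphi &\iff K_i(S)=\ext{\varphi}.
\end{align*}
\end{definition}

Thus $S\models\M_i\varphi$ iff $\ext{\varphi}\subseteq K_i(S)$, and $\Box_i^o\varphi$
is equivalent to $\Box_i\varphi\wedge\M_i\varphi$.

\section{Example}\label{sec:ex}

We give two examples with two agents. The first shows that a finite vocabulary
acts as information shared by everybody.

\begin{example}
Agent 1 has told agent 2 that $p$, so that $B_1=\{\triangle_2p\}$ and $B_2=\{p\}$.
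If $\Gamma_2=\{p\}$, then $\Box_1\Box_2^op$ holds: agent 1 concludes that agent 2 has
heard nothing else. If agent 2 is free, the formula is false, since agent 1 has an
alternative in which agent 2's base is $\{p,q\}$.
\end{example}

The second shows that taking the vocabularies large enough does not remove the
difference.

\begin{example}\label{ex:limit}
Let $\varphi=\Diamond_1\Box_1^o\Box_2p$. Every finite profile can be enlarged to a
finite profile for which $S_\emptyset\models\varphi$. Indeed, let $\delta$ be the
disjunction of the formulas $\bigwedge_{\beta\in B}\triangle_2\beta$ over all
$B\subseteq\Gamma_2$ with $\ext{B}\subseteq\ext{p}$. Prefix $\delta$ with double
negations until $\triangle_1\delta$ does not occur in $\Gamma_2$, and add it to
$\Gamma_1$. The same sets $B$ still entail $p$, so $\ext{\delta}=\ext{\Box_2p}$. A
state with $B_1=\{\delta\}$ then satisfies $\Box_1^o\Box_2p$.

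Yet $\varphi$ is false when both agents are free. Suppose that
$K_1(S)=\ext{\Box_2p}$, and let $\alpha$ be in agent 1's base at $S$. Take any state
$S'$, and add to agent 2's base an equivalent of $p$ that is longer than $\alpha$.
The new state satisfies $\Box_2p$, hence $\alpha$. The addition did not affect
$\alpha$, so $S'\models\alpha$. Thus $K_1(S)$ contains every state, which is
impossible because $S_\emptyset\not\models\Box_2p$.
\end{example}

\begin{remark}
The formula $\Box_1^o\Box_2p$ is satisfiable in the belief structures of
\cite[Section~5]{L19}: let agent 1's second-order belief consist of all 2-worlds
satisfying $\Box_2p$. So the equivalence between the two semantics stated in
\cite[Theorem~26]{L19} fails for this formula, and cannot be used to import
complexity results. We do not rely on it.
\end{remark}

\section{Model checking}\label{sec:mc}

We study the following problem.
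\begin{description}
\item[input:] a profile $\Gamma$, where each $\Gamma_i$ is a finite list or a symbol
standing for $\Lz$, a finite state $S_0\in\SG$, and a formula $\varphi_0$;
\item[output:] whether $(S_0,\SG)\models\varphi_0$.
\end{description}
An instance is \emph{guarded} if $\Box_i^{\complement}$ occurs in $\varphi_0$ only for
bounded agents $i$. There is no condition on $\Box_i$ and $\Box_i^o$. Hardness always
refers to polynomial-time many-one reductions.

Our algorithms treat $\M_i$ as primitive. They rewrite $\Box_i^{\complement}\psi$ as
$\M_i\neg\psi$ and $\Box_i^o\psi$ as $\Box_i\psi\wedge\M_i\psi$. Shared subformulas
are stored once, so the size remains linear. In this section, all states are taken
in $\SG$.

\subsection{The space of states}

Call the formulas $p$ and $\triangle_i\alpha$ \emph{letters}. A state of $\SG$ is the
same as a truth assignment to the letters that falsifies $\triangle_i\alpha$ whenever
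$\alpha\notin\Gamma_i$. With the product topology, $\SG$ is a compact Hausdorff
space. The sets $\ext{\alpha}$ with $\alpha\in\Lz$ are clopen and form a basis. In
particular, each $K_i(S)$ is closed. We write $\cl{X}$ for the closure of $X$.

Every neighbourhood of $S$ contains all the states that agree with $S$ on a suitable
finite set of letters. The first lemma says what free agents can believe in such
states.

\begin{lemma}\label{lem:free}
Let $S=((B_i)_i,V)$, let $Q$ be a finite set of letters, and let
$U_i=\ext{\{\alpha\in B_i:\triangle_i\alpha\in Q\}}$, a clopen superset of $K_i(S)$.
For each free $i$, let $F_i\subseteq U_i$ be closed. Then some state $S'$ with
valuation $V$ agrees with $S$ on $Q$ and has $K_i(S')=F_i$ for all free $i$.
\end{lemma}

\begin{proof}
Keep $V$ and the bases of the bounded agents. For free $i$, put
\[ B_i'=\{\alpha\in B_i:\triangle_i\alpha\in Q\}\cup
\{\alpha\in\Lz:\triangle_i\alpha\notin Q,\ F_i\subseteq\ext{\alpha}\}. \]
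Then $S'$ agrees with $S$ on $Q$, and $F_i\subseteq K_i(S')$. A state outside the
closed set $F_i$ falsifies some $\alpha$ with $F_i\subseteq\ext{\alpha}$. With enough
double negations in front, $\alpha$ belongs to $B_i'$. So that state is not in
$K_i(S')$. \qed
\end{proof}

\begin{lemma}\label{lem:top}
(i) For every $X\subseteq\SG$, the set $\{S:X\subseteq K_i(S)\}$ is closed.
(ii) For every closed $F$, the set $\{S:K_i(S)\cap F\neq\emptyset\}$ is closed.
(iii) For all formulas $\eta,\chi$, the set $\ext{\eta}\setminus\cl{\ext{\chi}}$ is
empty or infinite.
\end{lemma}

\begin{proof}
(i) The set is the intersection of the $\ext{\neg\triangle_i\alpha}$ with
$X\not\subseteq\ext{\alpha}$.

(ii) If $K_i(S)$ misses $F$, then by compactness so does $\ext{B}$ for some finite
part $B$ of $i$'s base. The states in which $i$'s base includes $B$ form a
neighbourhood of $S$ outside the set.

(iii) Flipping the value of an atom that occurs in neither formula is a
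homeomorphism. It leaves all bases unchanged, and hence the truth value of every
formula whose main operator is modal. So it preserves $\ext{\eta}$, $\ext{\chi}$ and
$\cl{\ext{\chi}}$. There are infinitely many such atoms. \qed
\end{proof}

\subsection{Types}

Let $\Sigma$ be the least set closed under subformulas that contains $\varphi_0$, the
letters true at $S_0$, and the letters $\triangle_i\alpha$ with $i$ bounded and
$\alpha\in\Gamma_i$. Here $\alpha$ counts as a subformula of $\triangle_i\alpha$. The
\emph{depth} of a formula is its nesting depth of operators $\Box_i$ and $\M_i$. Let
$\Sigma_d$ consist of the members of $\Sigma$ of depth at most $d$.

\begin{definition}[Type]
The type of level $d$ of a state $S$ is $\{\varphi\in\Sigma_d:S\models\varphi\}$. We
write $T_d$ for the set of these types, and $[t]$ for the set of states whose type
of level $d$ is $t\in T_d$. Types of level $0$ are called colours.
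\end{definition}

The colours are exactly the sets $c\subseteq\Sigma_0$ that respect the Boolean
connectives and contain no $\triangle_i\alpha$ with $\alpha\notin\Gamma_i$. Indeed,
such a set is the colour of the state $S_c$ with valuation $c\cap\mathit{Atm}$ and
bases $B_i(c)=\{\alpha:\triangle_i\alpha\in c\}$. For every state $S$ of colour $c$,
\begin{equation}\label{eq:max}
K_i(S)\subseteq K_i(S_c)=\ext{B_i(c)},\quad\text{with equality if $i$ is bounded.}
\end{equation}
For modal formulas in $\Sigma_d$ it follows that
\begin{equation}\label{eq:eval}
\begin{aligned}
S_c\models\Box_i\psi &\iff \text{every $v\in T_{d-1}$ that includes $B_i(c)$ contains $\psi$},\\
S_c\models\M_i\psi &\iff \text{every $v\in T_{d-1}$ that contains $\psi$ includes $B_i(c)$}.
\end{aligned}
\end{equation}
Since $S_0=S_c$ for the colour $c$ of $S_0$, model checking comes down to recognizing
types.

A \emph{candidate} of level $d\geq1$ is a set $t\subseteq\Sigma_d$ that respects the
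Boolean connectives and for which $c(t)=t\cap\Sigma_0$ is a colour. For free $i$, put
\begin{align*}
L_i(t)&=B_i(c(t))\cup\{\psi:\Box_i\psi\in t\},\\
P_i(t)&=\{v\in T_{d-1}:\chi\in v\text{ for some }\M_i\chi\in t\},\\
F_i(t)&=\bigcup_{\M_i\chi\in t}\cl{\ext{\chi}}=\bigcup_{v\in P_i(t)}\cl{[v]}.
\end{align*}
A \emph{demand} of $t$ is a pair $(i,\psi)$ with $i$ free and
$\Box_i\psi\in\Sigma_d\setminus t$. A \emph{witness} of this demand is a type
$v\in T_{d-1}$ with $L_i(t)\subseteq v$ and $\psi\notin v$.

A state $S$ is \emph{lean} for $t$ if it has colour $c(t)$ and
$K_i(S)=F_i(t)\cup Y_i$ for every free $i$, where $Y_i$ is a finite subset of
$\ext{L_i(t)}$ that contains, for each demand $(i,\psi)$ of $t$, a state falsifying
$\psi$.

\begin{proposition}\label{prop:type}
A candidate $t$ of level $d$ is a type iff the following conditions hold.
\begin{description}
\item[(T1)] For bounded $i$, a formula $\Box_i\psi$ or $\M_i\psi$ of $\Sigma_d$ is in
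$t$ iff it is true at $S_{c(t)}$.
\item[(T2)] For free $i$, $F_i(t)\subseteq\ext{L_i(t)}$.
\item[(T3)] Every demand of $t$ has a witness.
\item[(T4)] For free $i$ and $\M_i\eta\in\Sigma_d\setminus t$,
$\ext{\eta}\not\subseteq F_i(t)$.
\end{description}
In that case, every choice of sets $Y_i$ as above is realized by a lean state, and
every lean state for $t$ has type $t$.
\end{proposition}

\begin{proof}
Let $S$ have type $t$. Then (T1) follows from \eqref{eq:max}. As $K_i(S)$ is closed,
$F_i(t)\subseteq K_i(S)\subseteq\ext{L_i(t)}$ for free $i$, which gives (T2)--(T4).

Conversely, assume the conditions. Suitable sets $Y_i$ exist by (T3). For any choice
of them, $F_i(t)\cup Y_i$ is a closed subset of $K_i(S_{c(t)})$ by (T2).
Lemma~\ref{lem:free}, applied to $S_{c(t)}$ and the letters in $\Sigma_0$, yields a
lean state.

Any lean state agrees with $t$ on $\Sigma_0$, and on the modal formulas of bounded
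agents by (T1) and \eqref{eq:max}. For free $i$, it agrees with $t$ on the formulas
$\Box_i\psi$ by (T2) and the choice of $Y_i$, and it satisfies every $\M_i\chi\in t$.
If $\M_i\eta\in\Sigma_d\setminus t$, then $\ext{\eta}\setminus F_i(t)$ is infinite by
(T4) and Lemma~\ref{lem:top}(iii). The finite set $Y_i$ cannot cover it, so
$\M_i\eta$ is false. These formulas determine the type. \qed
\end{proof}

We say that $t$ \emph{matches} $u$ if $c(t)=c(u)$ and every $\M_i\chi\in u$ with $i$
free belongs to $t$. The next proposition is the key to all our upper bounds.

\begin{proposition}\label{prop:cl}
Let $t,u\in T_d$ with $d\geq1$, and let $S\in[t]$. Then $S\in\cl{[u]}$ iff $t$ matches
$u$ and every demand $(i,\psi)$ of $u$ has a witness $u'$ such that $K_i(S)$ meets
$\cl{[u']}$.
\end{proposition}

\begin{proof}
The states that satisfy the condition, with $t$ their own type, form a closed set by
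Lemma~\ref{lem:top}(i,ii). This set includes $[u]$, and hence $\cl{[u]}$.

Conversely, let $S$ satisfy the condition. Let $Q$ be a finite set of letters that
includes those in $\Sigma_0$, and take $U_i$ as in Lemma~\ref{lem:free}. Since $t$
matches $u$, we have $F_i(u)\subseteq K_i(S)\subseteq U_i$. For each demand
$(i,\psi)$ of $u$, the open set $U_i$ meets $\cl{[u']}$ for some witness $u'$, so it
meets $[u']$. Put one state of $U_i\cap[u']$ into $Y_i$. Lemma~\ref{lem:free}, applied
to the sets $F_i(u)\cup Y_i$, gives a lean state for $u$ that agrees with $S$ on $Q$.
It has type $u$ by Proposition~\ref{prop:type}. \qed
\end{proof}

\begin{corollary}\label{cor:col}
For $u,v\in T_d$ we have $S_{c(u)}\in\cl{[u]}$, and $\cl{[u]}$ meets $\cl{[v]}$ iff
$c(u)=c(v)$.
\end{corollary}

\begin{proof}
This is clear for $d=0$. Otherwise, the condition of Proposition~\ref{prop:cl} holds
at the states of $[u]$, so by \eqref{eq:max} it holds at $S_{c(u)}$. Moreover, all
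states in $\cl{[u]}$ have colour $c(u)$. \qed
\end{proof}

\subsection{PSPACE algorithm for guarded instances}

For $t,u\in T_d$, write $t\rhd u$ if $[t]$ meets $\cl{[u]}$. On $T_0$ this relation is
equality.

\begin{proposition}\label{prop:pair}
Let $t,u\in T_d$ with $d\geq1$. Then $t\rhd u$ iff $t$ matches $u$ and, for every
demand $(i,\psi)$ of $u$, there are a witness $u'$ of it and a type $t'\rhd u'$ with
$L_i(t)\subseteq t'$.
\end{proposition}

\begin{proof}
If $S\in[t]\cap\cl{[u]}$, apply Proposition~\ref{prop:cl} and let $t'$ be the type of
a state in $K_i(S)\cap\cl{[u']}$. Conversely, take a lean state for $t$ whose set
$Y_i$ also contains, for each demand $(i,\psi)$ of $u$, a state of
$[t']\cap\cl{[u']}$. This is allowed because $L_i(t)\subseteq t'$. The lean state is
in $[t]\cap\cl{[u]}$ by Propositions~\ref{prop:type} and~\ref{prop:cl}. \qed
\end{proof}

Condition (T2) now has a finite form:
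\begin{equation}\label{eq:t2}
F_i(t)\subseteq\ext{\theta}\iff
\theta\in v\text{ whenever }v\rhd u\text{ and }u\in P_i(t)
\qquad(\theta\in\Sigma_{d-1}).
\end{equation}
Call $\Sigma$ \emph{tame} if $\ext{\chi}$ is closed for every $\M_i\chi\in\Sigma$ with
$i$ free. Then $F_i(t)=\bigcup_{v\in P_i(t)}[v]$, so (T4) has a finite form too:
\begin{equation}\label{eq:t4}
\ext{\eta}\not\subseteq F_i(t)\iff
\eta\in v\text{ for some }v\in T_{d-1}\setminus P_i(t).
\end{equation}

\begin{proposition}\label{prop:pspace}
Model checking guarded instances over $\mathcal{L}$ is in PSPACE.
\end{proposition}

\begin{proof}
Suppose first that $\Sigma$ is tame. We decide $t\in T_d$ and $t\rhd u$ by mutual
recursion, level $0$ being immediate. The first test checks (T1)--(T4), using
\eqref{eq:eval}, \eqref{eq:t2} and \eqref{eq:t4}. It runs through subsets of
$\Sigma_{d-1}$, and pairs of them, and calls both tests at level $d-1$. The second
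test calls the first on $t$ and $u$, and then checks
Proposition~\ref{prop:pair} by calls at level $d-1$. The recursion has depth $O(d)$,
and each call stores a constant number of subsets of $\Sigma$. With \eqref{eq:eval},
we can thus evaluate $\varphi_0$ at $S_0$ in polynomial space.

In a guarded instance, every $\M_i\chi$ with $i$ free comes from an occurrence of
$\Box_i^o\chi$. We treat these occurrences from the inside out. When $\Box_i^o\chi$ is
reached, the set $\Sigma$ built from $\chi$ in place of $\varphi_0$ is already tame.
So we can decide in polynomial space whether $\ext{\chi}$ is closed: it is closed iff
there are no types $t\rhd u$, at the depth of $\chi$, with $\chi\in u\setminus t$. If
it is closed, we keep the occurrence. If not, $\Box_i^o\chi$ is false at every state,
because $K_i(S)$ is always closed, and we replace it by $\bot$. In the end we have an
equivalent formula with a tame $\Sigma$. \qed
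\end{proof}

\subsection{Algorithm for arbitrary instances}

In general, (T4) asks for a state that avoids many closures at once. For $t\in T_d$
and $N\subseteq T_d$, call the pair $(t,N)$ \emph{separated} if
$[t]\not\subseteq\bigcup_{u\in N}\cl{[u]}$. At level $0$ this means $t\notin N$. We
have
\begin{equation}\label{eq:t4gen}
\ext{\eta}\not\subseteq F_i(t)\iff
(v,P_i(t))\text{ is separated for some }v\in T_{d-1}\text{ with }\eta\in v.
\end{equation}

\begin{definition}[Support]
Let $(t,N)$ be a pair of level $d\geq1$. A support of it assigns to each demand
$\delta$ of $t$ a pair $(t_\delta,N_\delta)$, where $t_\delta$ is a witness of $\delta$
and $N_\delta\subseteq T_{d-1}$. Every $u\in N$ matched by $t$ must have a demand
$(i,\theta)$ all of whose witnesses $u'$ satisfy:
\begin{description}
\item[(S1)] $u'\in N_\delta$ for every demand $\delta$ of $t$ whose agent is $i$;
\item[(S2)] no member of $P_i(t)$ has the colour of $u'$.
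\end{description}
\end{definition}

By Corollary~\ref{cor:col}, (S2) says that $\cl{[u']}$ misses $F_i(t)$.

\begin{proposition}\label{prop:sep}
A pair $(t,N)$ of level $d\geq1$ is separated iff it has a support consisting of
separated pairs.
\end{proposition}

\begin{proof}
Given such a support, choose for each $\delta$ a state in $[t_\delta]$ outside
$\bigcup_{v\in N_\delta}\cl{[v]}$. Let $S$ be a lean state for $t$ whose set $Y_i$
consists of the states chosen for the demands of agent $i$. Let $u\in N$. If $t$
matches $u$, then (S1) and (S2) give a demand $(i,\theta)$ of $u$ such that $K_i(S)$
misses $\cl{[u']}$ for all its witnesses $u'$. Whether or not $t$ matches $u$,
Proposition~\ref{prop:cl} gives $S\notin\cl{[u]}$.

Conversely, let $S\in[t]$ avoid $\cl{[u]}$ for all $u\in N$. For each demand
$\delta=(i,\psi)$ of $t$, choose $S_\delta\in K_i(S)\setminus\ext{\psi}$. Let
$t_\delta$ be its type, and let $N_\delta=\{v:S_\delta\notin\cl{[v]}\}$. These pairs are
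separated. If $t$ matches $u\in N$, then by Proposition~\ref{prop:cl} some demand
$(i,\theta)$ of $u$ has $K_i(S)\cap\cl{[u']}=\emptyset$ for all its witnesses $u'$. As
$K_i(S)$ includes $F_i(t)$ and contains the states $S_\delta$ of agent $i$, both (S1)
and (S2) hold. \qed
\end{proof}

\begin{proposition}\label{prop:pnexp}
Model checking $\mathcal{L}$-formulas is in \PNEXP.
\end{proposition}

\begin{proof}
Suppose that $T_0,\dots,T_{d-1}$ are given as lists. Then $t\in T_d$ can be verified in
nondeterministic exponential time. We compute $\rhd$ on the given levels by
Proposition~\ref{prop:pair} and check (T1)--(T3) directly. For (T4) we use
\eqref{eq:t4gen} and guess a tree of supports down to level $0$. The tree has height
less than $d$, branching at most $|\Sigma|$, and labels of size $2^{O(|\Sigma|)}$.

This verification needs complete lists, which we obtain by counting. Consider the
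machine that receives an instance and binary numbers $n_0,\dots,n_d$. For each
$e\leq d$ it guesses a set $T_e'$ of $n_e$ subsets of $\Sigma_e$, and runs the
verification on each of them with $T_0',\dots,T_{e-1}'$ as the lists. Its language is
in NEXP. Suppose that $n_e=|T_e|$ for all $e<d$. By induction on $e$, every accepting
run then has $T_e'=T_e$ for $e<d$, and $T_d'\subseteq T_d$. So the machine accepts iff
$n_d\leq|T_d|$.

Binary search now finds $|T_0|,|T_1|,\dots$ in turn, up to the depth of $\varphi_0$,
with polynomially many queries. A last query asks for an accepting run on these
numbers whose lists make $\varphi_0$ true at $S_0$ according to \eqref{eq:eval}. \qed
\end{proof}

\subsection{Lower bound}\label{sec:lower}

Let agent 1 be free, and let the other agents, if any, have empty vocabularies. We
omit the index 1. By Lemma~\ref{lem:free} with $Q=\emptyset$, for every valuation and
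every closed set $F$ there is a state $S$ with that valuation and $K(S)=F$. Working
up from the leaves, we can therefore \emph{realize} any finite tree labelled by
valuations: each node gets a state with its valuation, whose alternatives are exactly
the states of its children.

A \emph{path} of length $r$ is a sequence of states $s_0,\dots,s_r$ with
$s_{j+1}\in K(s_j)$ for $j<r$. It is a \emph{thread} if $K(s_j)=\{s_{j+1}\}$ for $j<r$
and $K(s_r)=\emptyset$.

\begin{lemma}\label{lem:thread}
(i) Given a path $s_0,\dots,s_r$, every neighbourhood of $s_0$ contains the first
state of a thread with the same sequence of valuations.
(ii) Given $\alpha_0,\dots,\alpha_r\in\Lz$, the first states of the paths with
$s_j\models\alpha_j$ for all $j$ form a closed set.
\end{lemma}

\begin{proof}
(i) Use induction on $r$. Choose $Q$ for the neighbourhood, and take $U$ as in
Lemma~\ref{lem:free}. If $r=0$, apply that lemma to $F=\emptyset$. Otherwise $U$ is a
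neighbourhood of $s_1$, so it contains the first state $s'$ of a thread that copies
$s_1,\dots,s_r$. Apply the lemma to $F=\{s'\}$.
(ii) Iterate Lemma~\ref{lem:top}(ii). \qed
\end{proof}

Fix atoms $z_1,\dots,z_\ell$. For $w\in\{0,1\}^\ell$, let $Z_w$ be the clopen set of
states at which they take the values $w$.

\begin{lemma}\label{lem:nexp}
Let $A\in\mathrm{NEXP}$. From a word $x$ and a unary number $\ell$, one can compute in
polynomial time formulas $\eta,\chi$ such that, for all $w\in\{0,1\}^\ell$,
\[ \langle x,w\rangle\in A\iff\ext{\eta}\cap Z_w\not\subseteq\cl{\ext{\chi}}. \]
\end{lemma}

\begin{proof}
We can compute $k,m\geq1$ and a propositional formula $\Phi$ such that
$\langle x,w\rangle\in A$ iff some $f:\{0,1\}^k\to\{0,1\}^m$ satisfies
$\Phi(w,a,f(a),a',f(a'))$ for all $a,a'$. This is the usual tableau encoding. The
string $a$ is a position in the computation table of a one-tape machine for $A$, and
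$f(a)$ is the $2\times3$ window there. The formula $\Phi$ says that windows are legal,
that overlapping windows agree, and that windows in the first and last rows fit the
initial configuration and a fixed accepting one. We make sure that
$\Phi(w,a,y,a,y')$ implies $y=y'$.

Take new atoms $p_0,\dots,p_{k+m}$. Their values at a state form its \emph{label}
$(b,a,y)\in\{0,1\}\times\{0,1\}^k\times\{0,1\}^m$. Let $r=k+1$, and let $\Lambda(S)$ be
the set of labels at the ends of the paths of length $r$ from $S$. Put
$\lambda_0=\neg p_0$, $\lambda_1=p_0$ and
$\beta_{b,j}=\Diamond^r(\lambda_b\wedge p_j)$. Define
\begin{align*}
\eta&=\bigwedge_{j=0}^{k}\Box^j\bigl(\Diamond\Box^{k-j}p_j\wedge
\Diamond\Box^{k-j}\neg p_j\bigr),\\
\chi&=\bigwedge_{b\in\{0,1\}}\ \bigwedge_{j=1}^{k+m}
\bigl(\beta_{b,j}\leftrightarrow\Box^r(\lambda_b\to p_j)\bigr)
\wedge\neg\Phi\bigl((z_j)_j,(\beta_{0,j})_j,(\beta_{1,j})_j\bigr).
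\end{align*}
If $S\models\eta$, then every $(b,a)$ begins some label in $\Lambda(S)$, as one sees by
choosing one bit at each step. A state $S\in Z_w$ satisfies $\chi$ iff
$\Lambda(S)=\{(0,a,y),(1,a',y')\}$ for some values that falsify $\Phi(w,a,y,a',y')$.

Call $S\in Z_w$ \emph{bad} if $\Lambda(S)$ contains two such labels. The bad states
form a closed set by Lemma~\ref{lem:thread}(ii), and this set includes $\ext{\chi}$.
Conversely, let $S$ be bad and let $Q$ be a finite set of letters. Take two paths that
lead to the two labels. By Lemma~\ref{lem:thread}(i), their tails can be copied by
threads that start in the set $U$ of Lemma~\ref{lem:free}. Let $F$ consist of the
first states of these threads. Lemma~\ref{lem:free} then gives a state of $\ext{\chi}$
that agrees with $S$ on $Q$. So $\cl{\ext{\chi}}$ is the set of bad states.

If $f$ exists, realize the full binary tree of height $r$, with the root in $Z_w$ and
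with label $(b,a,f(a))$ at the leaf $ba$. The root satisfies $\eta$ and is not bad.
Conversely, let $S\in\ext{\eta}\cap Z_w$ not be bad. Choose $f_0,f_1$ with
$(b,a,f_b(a))\in\Lambda(S)$ for all $b,a$. Then $\Phi(w,a,f_0(a),a',f_1(a'))$ holds for
all $a,a'$. Taking $a=a'$ gives $f_0=f_1$, so $\langle x,w\rangle\in A$. \qed
\end{proof}

\begin{proposition}\label{prop:hard}
Model checking $\mathcal{L}$-formulas is \PNEXP-hard, even for a single free agent at
the state $S_\emptyset$.
\end{proposition}

\begin{proof}
Let $\mathrm{Val}(\varphi)=\{w:\ext{\varphi}\cap Z_w\neq\emptyset\}$. For
$D\in\{\Box,\Box^{\complement}\}$, define
\begin{align*}
\mathrm{keep}(D)&=\bigwedge_{j=1}^{\ell}\bigl((z_j\to Dz_j)\wedge(\neg z_j\to D\neg z_j)\bigr),\\
\mathrm{sep}(\eta,\chi)&=\mathrm{keep}(\Box^{\complement})\wedge\M\chi\wedge\neg\M\eta.
\end{align*}
At $S\in Z_w$, the first two conjuncts of $\mathrm{sep}(\eta,\chi)$ say that $K(S)$
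includes the closed set $(\SG\setminus Z_w)\cup\cl{\ext{\chi}}$. Some state in $Z_w$
has exactly this set of alternatives. Hence
\begin{equation}\label{eq:sep}
w\in\mathrm{Val}(\mathrm{sep}(\eta,\chi))\iff
\ext{\eta}\cap Z_w\not\subseteq\cl{\ext{\chi}}.
\end{equation}

Next, let $\gamma$ be a formula whose truth at $S$ depends only on $K(S)$ and the
values of the $z_j$. Every $\mathrm{sep}(\eta,\chi)$ is such a formula. We claim that
$\mathrm{Val}(\mathrm{sep}(\M\top,\gamma))$ is the complement of
$\mathrm{Val}(\gamma)$. The set $\ext{\M\top}\cap Z_w$ is nonempty, as it contains
states with empty bases. If $w\notin\mathrm{Val}(\gamma)$, the open set $Z_w$ misses
$\cl{\ext{\gamma}}$. Suppose instead that $S'\in\ext{\gamma}\cap Z_w$, and let
$S\in\ext{\M\top}\cap Z_w$. Since $K(S)=\SG$, Lemma~\ref{lem:free} gives, in every
neighbourhood of $S$, a state of $Z_w$ with the same alternatives as $S'$. So
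$S\in\cl{\ext{\gamma}}$. The claim now follows from \eqref{eq:sep}.

Consider a polynomially clocked machine with an oracle in NEXP, making at most $\ell$
queries on input $x$. Run it with $w\in\{0,1\}^\ell$ as the list of answers. Let
$\langle x,w\rangle\in A$ if this run accepts and all queries answered positively are
in the oracle. Let $\langle x,w\rangle\in A'$ if some query answered negatively is in
the oracle. Both languages are in NEXP, and $x$ is accepted iff
$\langle x,w\rangle\in A\setminus A'$ for some $w$.

Lemma~\ref{lem:nexp} gives $\eta,\chi$ for $A$ and $\eta',\chi'$ for $A'$. Put
$\gamma_1=\mathrm{sep}(\eta,\chi)$ and
$\gamma_2=\mathrm{sep}(\M\top,\mathrm{sep}(\eta',\chi'))$. Then $x$ is accepted iff
$\mathrm{Val}(\gamma_1)$ meets $\mathrm{Val}(\gamma_2)$. Since for each $w$ some
$S\in Z_w$ has $K(S)=Z_w$, this is equivalent to
$S_\emptyset\models
\Diamond(\mathrm{keep}(\Box)\wedge\Diamond\gamma_1\wedge\Diamond\gamma_2)$. \qed
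\end{proof}

Model checking is PSPACE-hard when all vocabularies are finite
\cite[Theorem~1]{dLLS}, and such instances are guarded. Together with
Propositions~\ref{prop:pspace}, \ref{prop:pnexp} and~\ref{prop:hard}, this gives our
first theorem.

\begin{theorem}\label{th:main}
Let each agent be bounded or free. Model checking $\mathcal{L}$-formulas is
PSPACE-complete for guarded instances and \PNEXP-complete for arbitrary instances.
\end{theorem}

\section{Dynamic extension}\label{sec:dyn}

The language $\mathcal{L}^+$ of \cite{dLLS} adds formulas $[+_i\alpha]\varphi$ with
$\alpha\in\Lz$. Such a formula holds at $S$ iff $\varphi$ holds at the state obtained
by adding $\alpha$ to $i$'s base. The context remains $\SG$, even if the new state lies
outside it. Guarded instances are defined as before.

We apply the reduction principles of \cite{dLLS} to a whole block of expansions at a
time. For a finite set $\sigma$ of pairs $(i,\alpha)$, let $S^\sigma$ be the result of
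these expansions, and let $\sigma_i=\bigwedge\{\alpha:(i,\alpha)\in\sigma\}$. The
translation $\varphi\mapsto\varphi^\sigma$ fixes atoms, commutes with the Boolean
connectives, and satisfies:
\begin{align*}
(\triangle_i\alpha)^\sigma&=\top\text{ if }(i,\alpha)\in\sigma,
\text{ and }\triangle_i\alpha\text{ otherwise},\\
([+_i\alpha]\psi)^\sigma&=\psi^{\sigma\cup\{(i,\alpha)\}},\\
(\Box_i\psi)^\sigma&=\Box_i(\sigma_i\to\psi^\emptyset),\\
(\M_i\psi)^\sigma&=\M_i\psi^\emptyset\wedge\Box_i(\psi^\emptyset\to\sigma_i),\\
(\Box_i^o\psi)^\sigma&=(\Box_i\psi)^\sigma\wedge(\M_i\psi)^\sigma.
\end{align*}

\begin{proposition}\label{prop:dyn}
For all states $S$, we have $S^\sigma\models\varphi$ iff $S\models\varphi^\sigma$. With
shared subformulas stored once, $\varphi^\emptyset$ is computable in polynomial time.
\end{proposition}

\begin{proof}
The equivalence follows by induction on $\varphi$ from
$K_i(S^\sigma)=K_i(S)\cap\ext{\sigma_i}$. In computing $\varphi^\emptyset$, each node of
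the syntax tree of $\varphi$ is translated for a single $\sigma$, which lists
expansions located above that node. \qed
\end{proof}

So Proposition~\ref{prop:pnexp} applies to the translation. In the translation of a
guarded instance, each $\M_i\chi$ with $i$ free is introduced by a formula
$(\Box_i^o\psi)^\sigma$ with $\chi=\psi^\emptyset$. That formula says that
$K_i(S)\cap\ext{\sigma_i}=\ext{\chi}$, so it is false everywhere unless $\ext{\chi}$ is
closed. The replacement step in the proof of Proposition~\ref{prop:pspace} therefore
applies to these formulas, and we obtain the following result.

\begin{theorem}\label{th:dyn}
Let each agent be bounded or free. Model checking $\mathcal{L}^+$-formulas is
PSPACE-complete for guarded instances and \PNEXP-complete for arbitrary instances.
\end{theorem}

\section{Extension with common belief}\label{sec:cb}

The language $\mathcal{L}^{\CB}$ adds to $\mathcal{L}^+$ an operator $\CB_G$ for each
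nonempty $G\subseteq\mathit{Agt}$. A \emph{$G$-step} leads from $S$ to a state in
$K_i(S)$ with $i\in G$. We put $S\models\CB_G\psi$ iff $\psi$ holds at all states
reachable from $S$ by one or more $G$-steps. Guarded instances are defined as before.
Proposition~\ref{prop:dyn} extends with the clause
\[ (\CB_G\psi)^\sigma=\bigwedge_{i\in G}
\Box_i\bigl(\sigma_i\to(\psi^\emptyset\wedge\CB_G\psi^\emptyset)\bigr). \]
We may therefore assume that there are no dynamic operators, and again take all states
in $\SG$.

\subsection{Upper bounds}

We adjust the definitions of Section~\ref{sec:mc} in three ways.
\begin{itemize}
\item With $\CB_G\psi$, the set $\Sigma$ contains $\Box_i\psi$ and $\Box_i\CB_G\psi$ for
all $i\in G$. A candidate must contain $\CB_G\psi$ iff it contains all these formulas.
\item The depth of $\CB_G\psi$ is that of $\psi$ plus one. For $i\in G$, the formula
$\Box_i\CB_G\psi$ is given the same depth as $\CB_G\psi$.
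\item Since $L_i(t)$ may now contain formulas of depth $d$, witnesses and the sets
$N_\delta$ of a support are taken from $T_d$ instead of $T_{d-1}$.
\end{itemize}
A candidate is still determined by its colour and its members of the forms $\Box_i\psi$
and $\M_i\psi$. The proofs of Lemma~\ref{lem:top}, Corollary~\ref{cor:col} and
Propositions~\ref{prop:type}, \ref{prop:cl}, \ref{prop:pair} and~\ref{prop:sep} use no
induction on depth, and they remain valid. However, these results no longer give a
terminating recursion. We compute the levels in turn, each by fixpoint iterations.

The \emph{data} of level $d$ are $T_d$, the relation $\rhd$ on it and, unless $\Sigma$
has been made tame, the separated pairs. Level $0$ is immediate. Fix $d\geq1$ and
assume that the data of level $d-1$ are available.

\begin{lemma}\label{lem:local}
Conditions (T1), (T2) and (T4) can be decided for candidates of level $d$ with
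exponentially many operations on these data.
\end{lemma}

\begin{proof}
Equivalences \eqref{eq:eval}--\eqref{eq:t4gen} cover all modal formulas whose argument
is in $\Sigma_{d-1}$. It remains to decide inclusions $X\subseteq\ext{\CB_G\psi}$, where
$\psi\in\Sigma_{d-1}$ and $X$ is $\ext{B_i(c)}$ or $F_i(t)$. The colours occurring in
$X$ are, respectively, those that include $B_i(c)$ and those of the members of
$P_i(t)$. For each such colour $c'$ we have $S_{c'}\in X$, by Corollary~\ref{cor:col} in
the second case.

Draw an edge from $c'$ to $c''$ if $B_j(c')\subseteq c''$ for some $j\in G$. By
\eqref{eq:max}, every $G$-step follows an edge, and each edge gives a $G$-step from
$S_{c'}$ to every state of colour $c''$. So the inclusion holds iff $\psi$ belongs to
every $v\in T_{d-1}$ whose colour is reachable by one or more edges from a colour
occurring in $X$. \qed
\end{proof}

To build states whose alternatives form cycles, we need a simultaneous version of
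Lemma~\ref{lem:free}.

\begin{lemma}\label{lem:solve}
Let $H$ be a finite set. For each $t\in H$, let $c(t)$ be a colour. For each free $i$,
let $F_{i,t}\subseteq\ext{B_i(c(t))}$ be closed, and let $\to_i$ be a relation on $H$
such that $t\to_iu$ implies $B_i(c(t))\subseteq c(u)$. Then there are states $\hat t$ of
colour $c(t)$ with $K_i(\hat t)=F_{i,t}\cup\{\hat u:t\to_iu\}$ for all free $i$.
\end{lemma}

\begin{proof}
Start from $S_{c(t)}$. For free $i$ and $\triangle_i\alpha\notin\Sigma_0$, add $\alpha$ to
$i$'s base in $\hat t$ iff $\alpha$ is true throughout
$F_{i,t}\cup\{\hat u:t\to_iu\}$. This is a recursion on the length of $\alpha$, for all
$t$ and $i$ at once: the truth of $\alpha$ at $\hat u$ depends only on the valuation and
on the membership of shorter formulas in the bases. The colours are unchanged. Hence
the required set of alternatives satisfies the whole base of $i$. Being closed, it
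equals $K_i(\hat t)$ by the argument of Lemma~\ref{lem:free}. \qed
\end{proof}

For candidates $t,u$ of level $d$ and free $i$, write $t\to_iu$ if
$L_i(t)\subseteq u$. Call $u$ an \emph{exit} for $\CB_G\psi$ if it lacks $\Box_j\psi$ for
some $j\in G$, or lacks $\Box_j\CB_G\psi$ for some bounded $j\in G$. Let $H$ be initially
the set of candidates that satisfy (T1), (T2) and (T4). Repeatedly delete from $H$ any
$t$ that violates one of the following conditions.
\begin{description}
\item[(E1)] For each demand $(i,\psi)$ of $t$, some $u\in H$ has $t\to_iu$ and
$\psi\notin u$.
\item[(E2)] For each $\CB_G\psi\in\Sigma_d\setminus t$, an exit for it is reachable from
$t$ within $H$ by zero or more steps $\to_i$ with free $i\in G$.
\end{description}

\begin{proposition}\label{prop:elim}
The elimination ends with $H=T_d$. Moreover, there are states $\hat t\in[t]$, for
$t\in T_d$, such that $\hat u\in K_i(\hat t)$ whenever $t\to_iu$.
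\end{proposition}

\begin{proof}
No type is ever deleted. For (E1) this follows from (T3). For (E2), take a state of
type $t$ and a nonempty sequence of $G$-steps from it to a state falsifying $\psi$. Stop
just before the first step of a bounded agent or, if there is none, just before the last
step. The types of the states visited lead to an exit.

Apply Lemma~\ref{lem:solve} to the final set $H$, with $F_{i,t}=F_i(t)$. We show by
induction on the structure of $\varphi\in\Sigma_d$ that $\hat t\models\varphi$ iff
$\varphi\in t$, for all $t\in H$. The cases of $\Sigma_0$ and of the Boolean connectives
are clear. The modalities of bounded agents are covered by (T1). For free $i$, the case
$\M_i\psi$ is as in Proposition~\ref{prop:type}, and the case $\Box_i\psi$ follows from
(T2), (E1) and the induction hypothesis.

For $\CB_G\psi$, let $X=\ext{\CB_G\psi}\cup\{\hat u:\CB_G\psi\in u\in H\}$. We claim that
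every $G$-step from $X$ ends in $X\cap\ext{\psi}$. This is clear for steps from
$\ext{\CB_G\psi}$. For a step of agent $j$ from $\hat u$, use (T1) if $j$ is bounded, and
(T2) if $j$ is free and the step ends in $F_j(u)$. Otherwise it ends at some $\hat v$
with $\psi,\CB_G\psi\in L_j(u)\subseteq v$, and the induction hypothesis for $\psi$
applies. Hence $X\subseteq\ext{\CB_G\psi}$.

If $\CB_G\psi\notin t$, then (E2) gives $G$-steps from $\hat t$ to $\hat u$ for some exit
$u$. The state $\hat u$ falsifies $\CB_G\psi$. This follows from (T1) if the agent $j$ of
the exit is bounded, and from (E1) and the induction hypothesis for $\psi$ if $j$ is
free. So $\hat t$ falsifies $\CB_G\psi$ too. \qed
\end{proof}

We now approximate closures. For $u\in T_d$, let $A_0(u)=\SG$. Let $A_{h+1}(u)$ consist
of the states $S$ whose type matches $u$ and for which every demand $(i,\psi)$ of $u$ has
a witness $u'$ such that $K_i(S)$ meets $A_h(u')$. These sets decrease with $h$.

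\begin{lemma}\label{lem:approx}
For every $u\in T_d$, we have $\cl{[u]}=\bigcap_hA_h(u)$.
\end{lemma}

\begin{proof}
Proposition~\ref{prop:cl} gives $\cl{[u]}\subseteq A_h(u)$ by induction on $h$. For the
converse, we prove the following by induction on $h$, for all $u$: if $S\in A_{h+1}(u)$
satisfies a formula $\alpha\in\Lz$ in which explicit belief operators are nested at most
$h$ deep, then $[u]$ meets $\ext{\alpha}$.

If $h=0$, take a state in $[u]$ and give it the valuation of $S$. Neither its bases nor
the atoms in $\Sigma_0$ change, so it stays in $[u]$, and it satisfies $\alpha$.

If $h>0$, let $Q$ consist of the letters in $\Sigma_0$ and the letters of which $\alpha$
is a Boolean combination. In Lemma~\ref{lem:free} we then have
$U_i=\ext{B_i(c(u))}\cap\ext{\alpha_i}$, where $\alpha_i$ has nesting at most $h-1$. Each
demand $(i,\psi)$ of $u$ has a witness $u'$ and a state in $K_i(S)\cap A_h(u')$. That
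state satisfies $\alpha_i$, so $[u']$ meets $\ext{\alpha_i}$ by the induction hypothesis.
As $B_i(c(u))\subseteq u'$, it follows that $[u']$ meets $U_i$. Also
$F_i(u)\subseteq K_i(S)\subseteq U_i$. Lemma~\ref{lem:free} therefore gives a lean state
for $u$ that agrees with $S$ on $Q$. It lies in $[u]\cap\ext{\alpha}$. \qed
\end{proof}

\begin{proposition}\label{prop:fix}
(i) On $T_d$, the relation $\rhd$ is the greatest relation $R$ all of whose pairs satisfy
the condition of Proposition~\ref{prop:pair} with $R$ in place of $\rhd$.
(ii) The separated pairs of level $d$ form the least set $E$ that contains all pairs
$(t,\emptyset)$ and every pair having a support in $E$.
\end{proposition}

\begin{proof}
(i) By Proposition~\ref{prop:pair}, $\rhd$ is such a relation. For any such $R$,
induction on $h$ and Proposition~\ref{prop:elim} give $\hat t\in A_h(u)$ for all
$(t,u)\in R$. So $t\rhd u$ by Lemma~\ref{lem:approx}.

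(ii) The pairs in $E$ are separated by Proposition~\ref{prop:sep}. For the converse, let
$N^h(S)=\{u\in T_d:S\notin A_h(u)\}$. We show by induction on $h$ that $(t,N)\in E$
whenever $S\in[t]$ and $N\subseteq N^h(S)$. For $h=0$ we have $N=\emptyset$.

For $h+1$, choose $S_\delta\in K_i(S)\setminus\ext{\psi}$ for each demand
$\delta=(i,\psi)$ of $t$, and let $t_\delta$ be its type. The pairs
$(t_\delta,N^h(S_\delta))$ are in $E$ by the induction hypothesis. If $t$ matches
$u\in N$, then $u$ has a demand $(i,\theta)$ such that $K_i(S)$ misses $A_h(u')$ for all
its witnesses $u'$. This gives (S1). It also gives (S2), because
$F_i(t)\subseteq K_i(S)$ and $\cl{[u']}\subseteq A_h(u')$. So these pairs support
$(t,N)$.

Finally, if $S\in[t]$ avoids $\cl{[u]}$ for all $u$ in the finite set $N$, then
$N\subseteq N^h(S)$ for some $h$, by Lemma~\ref{lem:approx}. \qed
\end{proof}

\begin{proposition}\label{prop:cbup}
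Model checking $\mathcal{L}^{\CB}$-formulas is in 2EXPTIME, and in EXPTIME for guarded
instances.
\end{proposition}

\begin{proof}
Compute the data level by level, using Lemma~\ref{lem:local} and
Propositions~\ref{prop:elim} and~\ref{prop:fix}. The iterations for $T_d$ and $\rhd$ take
exponentially many operations. The iteration for separated pairs ranges over doubly
exponentially many pairs and supports. Then evaluate $\varphi_0$ at $S_0$: unfold its
outermost common belief operators once, and use \eqref{eq:eval} with the types of the
highest level.

If $\Sigma$ is tame, separated pairs are not needed, so the time is exponential. A
guarded instance is made tame by the replacement step of Proposition~\ref{prop:pspace}
and Section~\ref{sec:dyn}, which only needs $\rhd$ for tame sets. \qed
\end{proof}

\subsection{Lower bounds}

We return to the setting of Section~\ref{sec:lower} and write $\CB$ for $\CB_{\{1\}}$.

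\begin{proposition}\label{prop:cblow}
Model checking $\mathcal{L}^{\CB}$-formulas is EXPTIME-hard for guarded instances and
2EXPTIME-hard in general, even for a single free agent at $S_\emptyset$.
\end{proposition}

\begin{proof}
Consider formulas built from atoms, Boolean connectives, $\Box$ and $\CB$. Their
satisfiability in Kripke models is EXPTIME-hard, and satisfiable formulas have finite
models \cite{FL,HM}. Lemma~\ref{lem:solve}, with empty closed sets, maps a finite model
of such a formula $\varphi$ into $\SG$ by a bounded morphism for the atoms of $\varphi$.
Since $\SG$ is itself a Kripke model, $\varphi$ is satisfiable iff
$S_\emptyset\models\Diamond\varphi$. This proves the first claim.

For the second, recall that 2EXPTIME is alternating exponential space \cite{CKS}. Fix an
alternating one-tape machine that uses $2^k$ cells on input $x$, with $k$ polynomial in
$|x|$. We assume that all its computations halt and that each non-halting configuration
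has two successors, numbered $0$ and $1$. A configuration is a word of length $2^k$ in
which the scanned symbol is paired with the control state. Its \emph{window} at address
$a$ consists of the symbols at $a-1,a,a+1$, with $\#$ beyond the ends. There are fixed
functions $g_0,g_1$ such that $g_b$ maps this window to the symbol at $a$ in successor
$b$.

With $k+O(1)$ atoms, let every valuation encode an address $a$, a window, a control
state $q$, a branch bit, a phase in $\mathbb{Z}_3$ and a flag. The formula $\eta$ says
that the current state has address $0$ and its flag set, and that the following hold at
it and at all reachable states.
\begin{itemize}
\item[(a)] The control state $q$ is not rejecting. If the middle symbol carries a control
state, it is $q$. The window begins with $\#$ if $a=0$ and ends with $\#$ if $a=2^k-1$.
If the flag is set, the middle symbol is the one at $a$ in the initial configuration.
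\item[(b)] If $a<2^k-1$, there is an alternative. Every alternative has address $a+1$,
the same control state, branch bit, phase and flag, and a window that begins with the
last two entries of the current one.
\item[(c)] If $a=2^k-1$ and $q$ is not halting, there is an alternative, and there is one
for each branch bit if $q$ is universal. Every alternative has address $0$ and the next
phase.
\end{itemize}
Using $\Box$ and $\CB$, this takes polynomial size.

A path $s_0,\dots,s_r$ is a \emph{fault} if the following hold for some $j<r$. The states
$s_j$ and $s_r$ have the same address, their phases are $h$ and $h+1$, and no state
between them has phase $h+2$. Moreover, the middle symbol of $s_r$ is not $g_b(\omega)$,
where $\omega$ is the window of $s_j$ and $b$ is the branch bit of $s_r$.

A \emph{dead end} is a state satisfying $\Box\bot$. Let $\chi_0$ say, by a case
distinction on the current phase $h$ and window $\omega$, that:
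\begin{itemize}
\item no reachable state has phase $h+2$;
\item every reachable dead end has the current address, that is,
$l\to\CB(\Box\bot\to l)$ holds for each literal $l$ over the address atoms;
\item some reachable dead end has phase $h+1$ and a middle symbol other than
$g_b(\omega)$, where $b$ is its branch bit.
\end{itemize}
Put $\chi=\chi_0\vee\neg\CB\neg\chi_0$. A fault starts at every state of $\ext{\chi}$.
Conversely, if a thread is a fault, its first state satisfies $\chi$. By
Lemma~\ref{lem:thread}(i), every state at which a fault starts is therefore in
$\cl{\ext{\chi}}$. We show that $x$ is accepted iff
$\ext{\eta}\not\subseteq\cl{\ext{\chi}}$.

Let $S\in\ext{\eta}\setminus\cl{\ext{\chi}}$, so that no fault starts at $S$. A
\emph{row} is a path through the addresses $0,\dots,2^k-1$, and it spells the word of its
middle symbols. By (a) and (b), a row starts at $S$ and spells the initial
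configuration. Suppose that a row reached from $S$ spells a non-halting configuration.
Its windows and control state are then those of the configuration. By (b) and (c), it is
followed by a row, and by one for each branch bit in the universal case. Each of these
spells the corresponding successor, since otherwise there would be a fault. No rejecting
control state occurs and all computations halt, so $x$ is accepted.

Conversely, take a finite accepting computation tree. Replace each configuration by its
row, with the depth of the configuration modulo $3$ as phase and with the flag set in the
first row only. Realize the resulting tree. Its root satisfies $\eta\wedge\Box^r\bot$ for
some $r$, and no fault starts at it. Consider the states at which there starts either a
path of length $r$ or a fault of length less than $r$. They form a closed set by
Lemma~\ref{lem:thread}(ii). This set includes $\ext{\chi}$ and omits the root, so the
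root is outside $\cl{\ext{\chi}}$.

By \eqref{eq:sep} with $\ell=0$, the input $x$ is thus accepted iff
$S_\emptyset\models\Diamond(\M\chi\wedge\neg\M\eta)$. \qed
\end{proof}

Propositions~\ref{prop:cbup} and~\ref{prop:cblow} give our last result.

\begin{theorem}
Let each agent be bounded or free. Model checking $\mathcal{L}^{\CB}$-formulas is
EXPTIME-complete for guarded instances and 2EXPTIME-complete for arbitrary instances.
\end{theorem}

\section{Conclusion}\label{sec:concl}

Believing at least and only believing can be checked in polynomial space even when some
or all agents have an unrestricted vocabulary. Believing at most behaves differently for
such agents: its negation can ask for a state outside the closure of a definable set,
and the problem becomes \PNEXP-complete. With common belief the two cases are complete
for EXPTIME and 2EXPTIME, so there the gap is unconditional. We have not treated
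introspective agents, or infinite vocabularies other than $\Lz$, such as all formulas
over a given set of atoms. It also remains to be seen how the algorithm of
Proposition~\ref{prop:pspace} performs in a symbolic implementation.

\end{document}
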